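\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the coarse-graining estimates\\ for killed Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov process trapped in a metastable state relaxes, conditionally on survival, to a quasi-stationary distribution. In simulations, this relaxation is usually observed through a collective variable. For jump processes on a finite set, Blassel recently proved that the conditioned law of a slow collective variable stays close to that of a Markovian surrogate, uniformly in time. His proof follows two non-linear flows of error measures through a priori estimates, an integration by parts and a bootstrap.
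We give a proof in which no normalized quantity is differentiated. Subtracting one constant from the test function makes the problem linear, and a single comparison lemma then yields both the total variation bound and the estimates on the principal eigenfunctions. The hypotheses and rates are unchanged, and the prefactors are no larger. The same identities also give the scaling of the constants in the adiabatic limit, without contour integrals.
\end{abstract}

\tableofcontents

\section{Introduction}

Many stochastic models spend most of their time inside a few metastable states. The parallel replica method~\cite{V98,LBLLP12} accelerates their simulation by using the fact that, once the process has reached the quasi-stationary distribution (QSD) of a state, its exit time is exponential and independent of its exit point. One therefore has to decide when the QSD has been reached. In practice, this decision is based on a small number of observables~\cite{BLS15}.

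\subsection{Conditioned flows and their coarse-graining}

Let $X$ be a jump process on a finite set $\cX$, killed at a time $\tau^X$, and let $\xi:\cX\to\cZ$ be a collective variable. The conditioned laws
\[
\eta_t^X=\mathrm{Law}\left(X_t\,\middle|\,\tau^X>t\right)
\]
depend non-linearly on $\eta_0^X$, and their images $\xi_\star\eta_t^X$ do not in general solve a closed equation. Blassel~\cite{B26} constructs a killed process $Z$ on $\cZ$ by averaging the rates of $X$ under the QSD. His main result~\cite[Theorem~5]{B26}, which does not require reversibility, draws three conclusions from the assumption that $\xi$ is slow. The flow $\eta_t^Z$ approximates $\xi_\star\eta_t^X$ at all times, the two principal eigenfunctions are close, and little of the distance from $\eta_t^X$ to the QSD is lost by looking only at $\xi$. Our purpose is to give a short proof of this theorem.

\subsection{Earlier approaches}

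\begin{itemize}
\item[$\circ$] \emph{Effective dynamics without killing.} Closures by conditional expectation were analyzed for diffusions by Legoll and Leli\`evre~\cite{LL10}, and for finite chains by Hilder and Sharma~\cite{HS22}, using relative entropy and logarithmic Sobolev inequalities. Other error bounds for aggregated chains are given in~\cite{MS24}.

\item[$\circ$] \emph{Semigroup perturbation.} Combining Duhamel's formula with exponential ergodicity is a classical route to uniform-in-time perturbation bounds~\cite{M03}. The same formula underlies the Mori--Zwanzig equation and the estimates on its memory term~\cite{ZDV17}. Perturbations of the QSD itself are studied in~\cite{RW21}, for self-adjoint generators.

\item[$\circ$] \emph{Backward error measures.} The only proof of~\cite[Theorem~5]{B26} that we know of is the original one. Adapting a construction from~\cite{JR24}, it writes the bias as the time integral of the derivatives of two normalized flows $\psi^X_{t,T}$ and $\psi^Z_{t,T}$. The separation of timescales does not directly make the derivative of $\psi^X_{t,T}$ small. The proof therefore begins with rough bounds on these derivatives and on the logarithmic derivatives of the normalizations. It then introduces an auxiliary functional, integrates by parts, and feeds the rough bounds back into the resulting terms. The eigenfunctions are handled by a separate argument involving a Poisson equation.
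\end{itemize}

\subsection{Contributions and outline}

The difference of two probability measures vanishes on constants, so we may shift the test function $f$ by any constant $c$. For a given final time $T$, we choose $c$ so that both $\xi_\star\eta_T^X(f-c)$ and $\eta_T^Z(f-c)$ have small \emph{numerators}. These numerators are linear errors, and the denominators only need to be bounded from below. This has the following consequences.

\begin{itemize}
\item[$\circ$] The error flows, the rough bounds, the integration by parts and the bootstrap are no longer needed. The total variation bound follows from one linear estimate, Lemma~\ref{lem:comparison}, applied to $f-c$.
\item[$\circ$] The same lemma, applied to the constant function $\one$, gives both eigenfunction estimates with the constants of~\cite{B26}.
\item[$\circ$] The identities behind the lemma also replace the two-level spectral reduction~\cite{K95} used in~\cite[Theorem~7]{B26} for the adiabatic limit.
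\end{itemize}

Several ingredients are borrowed. Centering the test function in order to pass from unnormalized to normalized measures is a standard device for Feynman--Kac models~\cite{DM04}. The model $Z$, the identities of Proposition~\ref{prop:model} and the slow-fast use of Duhamel's formula all appear in~\cite{B26}. Our constant $c$ coincides with the initial value $\psi^X_{0,T}(f\circ\xi)$ of the error flows, and the estimate leading to~\eqref{eq:u_decay} corresponds to the case $t=0$ of what is called there the self-correcting property. The proof of the third conclusion was already short, and we essentially keep it. What is new is that this one value of $c$ suffices, and that the first two conclusions are then instances of the same linear estimate. Apart from the Perron--Frobenius theorem, everything we use is proved below.

Section~\ref{sec:theory} contains the setting, the theorem and its proof, which occupies Section~\ref{sec:proof}. Section~\ref{sec:discussion} collects some comments. The adiabatic result, on which the main theorem does not depend, is proved in Appendix~\ref{sec:appendix}.

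\section{Coarse-graining of conditioned flows}
\label{sec:theory}

\subsection{Killed generators}

\paragraph{Conventions.}
All state spaces are finite. Functions are column vectors, and $\|\cdot\|$ denotes the supremum norm and the associated operator norms. Measures are row vectors, with the $\ell^1$ norm $\|\cdot\|_*$. As in~\cite{B26},
\[
\dtv(\mu,\mu')=\|\mu-\mu'\|_*=\sup_{\|f\|\leq1}|\mu(f)-\mu'(f)|.
\]

\paragraph{The rescaled semigroup.}
A \emph{killed generator} on $\cY$ is an irreducible matrix $\cL^Y$ with nonnegative off-diagonal entries, such that $\cL^Y\one$ is nonpositive and not identically zero. It generates a jump process $Y$ whose states all communicate and which is eventually killed. We use the Perron--Frobenius theorem in the following form (see~\cite{DS67} or~\cite[Chapter~3]{CMSM13}).

\begin{proposition}[Perron--Frobenius]
\label{prop:pf}
A killed generator $\cL^Y$ has exactly one left eigenvector $\nu^Y$ which is a probability measure. This measure is strictly positive, and there are $\lambda^Y>0$ and a function $h^Y>0$ with
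\[
\nu^Y\cL^Y=-\lambda^Y\nu^Y,\qquad \cL^Yh^Y=-\lambda^Yh^Y,\qquad \nu^Y(h^Y)=1.
\]
Moreover, the nonnegative matrices $S_t^Y=\e^{t(\cL^Y+\lambda^Y)}$ satisfy, for some $C_\lambda^Y,C_\gamma^Y,\gamma^Y>0$,
\begin{equation}
\label{eq:gap}
\forall\,t\geq0,\qquad \|S_t^Y\|\leq C_\lambda^Y,\qquad \|S_t^Y-h^Y\nu^Y\|\leq C_\gamma^Y\e^{-\gamma^Yt}.
\end{equation}
\end{proposition}

We fix any constants for which~\eqref{eq:gap} holds. Since $S_t^Y-h^Y\nu^Y=S_t^Y(I-h^Y\nu^Y)$, they have the same meaning as in~\cite{B26}. The matrix $I-h^Y\nu^Y$ is a projector, and it is nonzero when $|\cY|\geq2$. Taking $t\to\infty$ and $t=0$ in~\eqref{eq:gap} thus gives
\begin{equation}
\label{eq:trivial}
S_t^Y\one\to h^Y,\qquad C_\lambda^Y\geq\max(1,\|h^Y\|),\qquad C_\gamma^Y\geq1\ \text{ if }|\cY|\geq2.
\end{equation}

Given an initial law $\eta_0^Y$, the law of $Y_t$ conditioned on survival is
\[
\eta_t^Y=\frac{\eta_0^YS_t^Y}{\eta_0^Y(S_t^Y\one)}.
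\]
From $\one\geq h^Y/\|h^Y\|$ and $S_t^Yh^Y=h^Y$, the denominator is at least $\eta_0^Y(h^Y)/\|h^Y\|$. Hence, for every function $g$ on $\cY$,
\begin{equation}
\label{eq:denominator}
|\eta_t^Y(g)|\leq\kappa^Y\,|\eta_0^Y(S_t^Yg)|,\qquad \kappa^Y:=\frac{\|h^Y\|}{\eta_0^Y(h^Y)}.
\end{equation}

\subsection{The canonical model}

Fix a killed generator $\cL^X$ on $\cX$ and a surjection $\xi:\cX\to\cZ$. We write $\xi^\star g=g\circ\xi$ and $\xi_\star\mu=\mu\xi^\star$.

\begin{definition}[Canonical model~\cite{B26}]
\label{def:model}
Let $\pi_z$ be the measure $\nu^X$ conditioned on the fiber $\xi^{-1}\{z\}$, and set
\[
\Pi^Zf(z)=\pi_z(f),\qquad \Pi^X=\xi^\star\Pi^Z,\qquad \Pi^\perp=I-\Pi^X.
\]
The surrogate generator, the fast generator and the closure defect are respectively
\[
\cL^Z=\Pi^Z\cL^X\xi^\star,\qquad \cL^\perp=\Pi^\perp\cL^X\Pi^\perp,\qquad A^X=\cL^X\Pi^X-\Pi^X\cL^X.
\]
\end{definition}

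The operators $\xi^\star$ and $\Pi^Z$ have norm one, and $\Pi^Z\xi^\star=I$. Consequently $\Pi^X$ and $\Pi^\perp$ are complementary projectors, with $\Pi^\perp\xi^\star=0$ and $\Pi^Z\Pi^X=\Pi^Z$.

\begin{proposition}
\label{prop:model}
The matrix $\cL^Z$ is a killed generator, and
\[
\lambda^Z=\lambda^X,\qquad \nu^Z=\xi_\star\nu^X,\qquad \nu^Z\Pi^Z=\nu^X\Pi^X=\nu^X,\qquad \nu^XA^X=0.
\]
\end{proposition}

\begin{proof}
For $z\neq z'$, the entry $\cL^Z(z,z')$ is the $\pi_z$-average of the rate of jumping into $\xi^{-1}\{z'\}$. As $\pi_z$ charges every point of its fiber, this entry is positive whenever $X$ can jump from the first fiber to the second, so $\cL^Z$ is irreducible. For the same reason, $\cL^Z\one=\Pi^Z\cL^X\one$ is nonpositive and nonzero.

The law of total probability gives $\nu^X\Pi^X=\nu^X$. Thus $\nu^X$ is a left eigenvector of both $\Pi^X$ and $\cL^X$, and it annihilates their commutator $A^X$. Finally,
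\[
(\nu^X\xi^\star)\cL^Z=\nu^X\Pi^X\cL^X\xi^\star=-\lambda^X\nu^X\xi^\star.
\]
By uniqueness, $\nu^Z=\nu^X\xi^\star$ and $\lambda^Z=\lambda^X$, whence $\nu^Z\Pi^Z=\nu^X\Pi^X$.
\end{proof}

From now on, we write $\lambda=\lambda^X=\lambda^Z$.

\subsection{Statement of the main result}

The initial law enters the estimates through $\kappa^X$, $\kappa^Z$ and the analogous ratio for its fiber-equilibrated version, the probability measure $\overline\eta$:
\[
\overline\eta:=\eta_0^X\Pi^X,\qquad \overline\kappa:=\frac{\|h^X\|}{\overline\eta(h^X)}.
\]

\begin{theorem}[{Blassel~\cite[Theorem~5]{B26}}]
\label{thm:main}
Let $\eta_0^Z=\xi_\star\eta_0^X$. Suppose that, for some $C_\zeta>0$ and $\zeta>2(\lambda+\gamma^X)$,
\begin{equation}
\label{eq:separation}
\forall\,t\geq0,\qquad\|\e^{t\cL^\perp}\Pi^\perp\|\leq C_\zeta\e^{-\zeta t}.
\end{equation}
\begin{itemize}
\item[i)] For all $T>0$,
\begin{equation}
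\label{eq:tv}
\dtv(\xi_\star\eta_T^X,\eta_T^Z)\leq\frac{\|A^X\|}{\zeta}\left(C\e^{-\gamma^XT}+C'T\e^{-(\gamma^X\land\gamma^Z)T}\right),
\end{equation}
where
\begin{equation}
\label{eq:prefactors}
C=4\kappa^X(1+\overline\kappa)C_\gamma^XC_\zeta,\qquad C'=4\kappa^Z(1+\overline\kappa)C_\gamma^XC_\gamma^ZC_\zeta\|A^X\|.
\end{equation}
\item[ii)] The principal eigenfunctions satisfy the quasimode estimates
\begin{equation}
\label{eq:quasimodes}
\begin{aligned}
\|h^X-\Pi^Xh^X\|&\leq C_\lambda^XC_\zeta\frac{\|A^X\|}{\zeta-\lambda},\\
\|\Pi^Zh^X-h^Z\|&\leq\frac{C_\lambda^XC_\zeta C_\gamma^Z}{\gamma^Z}\frac{\|A^X\|^2}{\zeta-\lambda}.
\end{aligned}
\end{equation}
\item[iii)] For all $T>0$,
\begin{equation}
\label{eq:two_sided}
\begin{aligned}
0&\leq\dtv(\eta_T^X,\nu^X)-\dtv(\xi_\star\eta_T^X,\xi_\star\nu^X)\\
&\leq\frac{C_\lambda^XC_\gamma^XC_\zeta}{\eta_0^X(h^X)}\left(\e^{-(\zeta-\lambda)T}+2\frac{\|A^X\|}{\zeta}\e^{-\gamma^XT}\right).
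\end{aligned}
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}[{\cite[Corollary~6]{B26}}]
\label{cor:diagnostic}
Under the same hypotheses, the quantity $|\dtv(\eta_T^Z,\nu^Z)-\dtv(\eta_T^X,\nu^X)|$ is at most the sum of the upper bounds in~\eqref{eq:tv} and~\eqref{eq:two_sided}.
\end{corollary}

\begin{proof}
Since $\nu^Z=\xi_\star\nu^X$, the distances $\dtv(\eta_T^Z,\nu^Z)$ and $\dtv(\xi_\star\eta_T^X,\xi_\star\nu^X)$ differ by at most $\dtv(\xi_\star\eta_T^X,\eta_T^Z)$.
\end{proof}

We check that nothing is lost with respect to the original statement.

\begin{itemize}
\item[$\circ$] The hypotheses, the form of~\eqref{eq:tv} and the constants in~\eqref{eq:quasimodes} and~\eqref{eq:two_sided} are those of~\cite{B26}.

\item[$\circ$] The prefactors~\eqref{eq:prefactors} do not exceed the explicit ones recorded in~\cite[Section~2.5.2]{B26}. Put $m^Y=\min_{\cY}(\Pi^Yh^X/h^Y)$ and $b^Y=m^Y\eta_0^Y(h^Y)$ for $Y\in\{X,Z\}$. The expressions given there for $C$ and $C'$ are respectively
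\begin{gather*}
\frac{4C_\lambda^X(C_\gamma^X)^2C_\zeta}{b^X}\left(1+\frac{(C_\lambda^X)^3}{b^X}\right)+\text{two nonnegative terms},\\
\frac{4C_\lambda^XC_\gamma^XC_\gamma^ZC_\zeta\|A^X\|}{b^Z}\left(C_\gamma^X+\frac{(C_\lambda^X)^3C_\gamma^Z}{b^Z}\right).
\end{gather*}
Taking norms in $m^Yh^Y\leq\Pi^Yh^X$ gives $\kappa^Y\leq C_\lambda^X/b^Y$. Integrating the same inequality against $\eta_0^Y$ gives $\overline\kappa\leq C_\lambda^X/b^Y$. The comparison then follows from~\eqref{eq:trivial} if $|\cZ|\geq2$. If $|\cZ|=1$, the left-hand side of~\eqref{eq:tv} is zero.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsubsection{A linear comparison lemma}

For matrices $M,N,J$ of compatible sizes, differentiating $s\mapsto\e^{(t-s)M}J\e^{sN}$ gives Duhamel's formula
\[
J\e^{tN}-\e^{tM}J=\int_0^t\e^{(t-s)M}(JN-MJ)\e^{sN}\,\dd s.
\]
We use it with the following three instances of $JN-MJ$, read off from Definition~\ref{def:model}:
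\begin{align*}
\Pi^\perp\cL^X-\cL^\perp\Pi^\perp&=\Pi^\perp\cL^X\Pi^X=\Pi^\perp A^X,\\
\Pi^Z\cL^X-\cL^Z\Pi^Z&=\Pi^Z\cL^X\Pi^\perp=-\Pi^ZA^X\Pi^\perp,\\
\Pi^\perp\cL^\perp-\cL^X\Pi^\perp&=-\Pi^X\cL^X\Pi^\perp=A^X\Pi^\perp.
\end{align*}
Set $F_t=\e^{t(\cL^\perp+\lambda)}\Pi^\perp=\Pi^\perp\e^{t(\cL^\perp+\lambda)}$. After multiplication by $\e^{\lambda t}$, we obtain
\begin{align}
\Pi^\perp S_t^X-F_t&=\int_0^tF_{t-s}A^XS_s^X\,\dd s,\label{eq:D1}\\
S_t^Z\Pi^Z-\Pi^ZS_t^X&=\int_0^tS_{t-s}^Z\Pi^ZA^X\,\Pi^\perp S_s^X\,\dd s,\label{eq:D2}\\
F_t-S_t^X\Pi^\perp&=\int_0^tS_{t-s}^XA^XF_s\,\dd s.\label{eq:D3}
\end{align}
All three kernels decay. Indeed, $\nu^Z\Pi^ZA^X=\nu^XA^X=0$ by Proposition~\ref{prop:model}, so~\eqref{eq:separation} and~\eqref{eq:gap} give
\begin{equation}
\label{eq:kernels}
\begin{gathered}
\|F_t\|\leq C_\zeta\e^{-(\zeta-\lambda)t},\\
\|S_t^Z\Pi^ZA^X\|\leq C_\gamma^Z\|A^X\|\e^{-\gamma^Zt},\qquad
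\|S_t^XA^X\|\leq C_\gamma^X\|A^X\|\e^{-\gamma^Xt}.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:comparison}
Let $g$ be a function on $\cZ$ and $u_t=S_t^X\xi^\star g$. Suppose that $\|u_t\|\leq D\e^{-\theta t}$ on $[0,T]$, where $0\leq\theta<\zeta-\lambda$, and set $\delta=DC_\zeta\|A^X\|/(\zeta-\lambda-\theta)$. Then, for $t\in[0,T]$,
\[
\|\Pi^\perp u_t\|\leq\delta\,\e^{-\theta t},\qquad
\|S_t^Zg-\Pi^Zu_t\|\leq\delta\,C_\gamma^Z\|A^X\|\int_0^t\e^{-\gamma^Z(t-s)-\theta s}\,\dd s.
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:D1} to $\xi^\star g$. Since $F_t\xi^\star=0$,
\[
\|\Pi^\perp u_t\|\leq DC_\zeta\|A^X\|\int_0^t\e^{-(\zeta-\lambda)(t-s)-\theta s}\,\dd s\leq\delta\,\e^{-\theta t}.
\]
For the second bound, apply~\eqref{eq:D2} to $\xi^\star g$, and estimate the integrand by~\eqref{eq:kernels} and the first bound.
\end{proof}

\subsubsection{Centering and proof of the total variation bound}

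Fix $T>0$ and a function $f$ on $\cZ$ with $\|f\|\leq1$. Set
\[
c=\frac{\overline\eta(S_T^X\xi^\star f)}{\overline\eta(S_T^X\one)}\in[-1,1],\qquad g=f-c\one,\qquad u_t=S_t^X\xi^\star g,
\]
so that $\|g\|\leq2$ and $\overline\eta(u_T)=0$. Since $\overline\eta=\eta_0^X\Pi^X=\eta_0^Z\Pi^Z$, the numerators of $\xi_\star\eta_T^X(g)$ and $\eta_T^Z(g)$ can be written as
\begin{equation}
\label{eq:numerators}
\eta_0^X(u_T)=\eta_0^X(\Pi^\perp u_T),\qquad \eta_0^Z(S_T^Zg)=\eta_0^Z(S_T^Zg-\Pi^Zu_T).
\end{equation}
By~\eqref{eq:denominator}, the bias is therefore controlled by the two quantities of Lemma~\ref{lem:comparison}:
\begin{equation}
\label{eq:bias}
\begin{aligned}
|\xi_\star\eta_T^X(f)-\eta_T^Z(f)|&=|\xi_\star\eta_T^X(g)-\eta_T^Z(g)|\\
&\leq\kappa^X\|\Pi^\perp u_T\|+\kappa^Z\|S_T^Zg-\Pi^Zu_T\|.
\end{aligned}
\end{equation}

It remains to check the hypothesis of the lemma. With $a=\nu^X(\xi^\star g)$, the estimate~\eqref{eq:gap} gives $\|u_t-ah^X\|\leq2C_\gamma^X\e^{-\gamma^Xt}$. Integrating against $\overline\eta$ at $t=T$, we find $|a|\,\overline\eta(h^X)\leq2C_\gamma^X\e^{-\gamma^XT}$. Hence
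\begin{equation}
\label{eq:u_decay}
\forall\,t\in[0,T],\qquad\|u_t\|\leq2C_\gamma^X(1+\overline\kappa)\,\e^{-\gamma^Xt}.
\end{equation}
Lemma~\ref{lem:comparison} applies with $\theta=\gamma^X$. Since $\zeta-\lambda-\gamma^X>\zeta/2$, we have
\[
\delta\leq4(1+\overline\kappa)C_\gamma^XC_\zeta\frac{\|A^X\|}{\zeta},
\]
and at $t=T$ the integral in the lemma is at most $T\e^{-(\gamma^X\land\gamma^Z)T}$. Substituting in~\eqref{eq:bias} and taking the supremum over $f$ proves~\eqref{eq:tv}.

\subsubsection{Proof of the quasimode estimates}

Apply Lemma~\ref{lem:comparison} with $g=\one$, $\theta=0$, $D=C_\lambda^X$ and arbitrary $T$. The integral is at most $1/\gamma^Z$. As $t\to\infty$, we have $u_t\to h^X$ and $S_t^Z\one\to h^Z$, and the two bounds of the lemma become~\eqref{eq:quasimodes}.

\subsubsection{Proof of the two-sided estimate}

The lower bound in~\eqref{eq:two_sided} holds because $\|\xi^\star\|=1$. For the upper bound, we may assume $|\cX|\geq2$, since otherwise both distances vanish. As $\nu^X\Pi^\perp=0$,
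\[
\eta_T^X-\nu^X=(\xi_\star\eta_T^X-\xi_\star\nu^X)\Pi^Z+\eta_T^X\Pi^\perp.
\]
Using $\|\Pi^Z\|=1$ and~\eqref{eq:denominator}, the difference of the two distances is thus at most $\|\eta_T^X\Pi^\perp\|_*\leq\kappa^X\|S_T^X\Pi^\perp\|$. By~\eqref{eq:D3} and~\eqref{eq:kernels},
\[
\|S_T^X\Pi^\perp\|\leq C_\zeta\e^{-(\zeta-\lambda)T}+\frac{C_\gamma^XC_\zeta\|A^X\|}{\zeta-\lambda-\gamma^X}\,\e^{-\gamma^XT}.
\]
We conclude with $\zeta-\lambda-\gamma^X>\zeta/2$, together with $\|h^X\|\leq C_\lambda^X$ and $C_\gamma^X\geq1$ from~\eqref{eq:trivial}. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Uniform estimates in the adiabatic limit}

Theorem~\ref{thm:main} is applied in~\cite{B26} to generators of the form
\[
\cL^X=\cL_{\rm mac}-K+\eps^{-1}\cL_{\rm mic}.
\]
Here $\cL_{\rm mac}$ is an irreducible conservative generator on $\cX$, and $K$ is a nonzero diagonal matrix with nonnegative entries. The matrix $\cL_{\rm mic}$ is block diagonal, and its block on each fiber $\xi^{-1}\{z\}$ is an irreducible conservative generator, with invariant law $\mu_z$. The objects of the previous subsections now depend on $\eps$, which we leave implicit. Define the $\eps$-independent operators
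\[
\Pi_\av^Zf(z)=\mu_z(f),\qquad\Pi_\av^X=\xi^\star\Pi_\av^Z,\qquad\cL_\av=\Pi_\av^Z(\cL_{\rm mac}-K)\xi^\star.
\]
The first paragraph of the proof of Proposition~\ref{prop:model}, with $\mu_z$ in place of $\pi_z$, shows that $\cL_\av$ is a killed generator on $\cZ$. Let $(\lambda_\av,\nu_\av,h_\av)$ be its principal eigentriplet.

\begin{theorem}[{Blassel~\cite[Theorem~7]{B26}}]
\label{thm:adiabatic}
As $\eps\to0$, we have $A^X=\bigo(1)$ and
\begin{gather*}
\Pi^X=\Pi_\av^X+\bigo(\eps),\qquad\lambda=\lambda_\av+\bigo(\eps),\\
h^X=\xi^\star h_\av+\bigo(\eps),\qquad h^Z=h_\av+\bigo(\eps).
\end{gather*}
For small $\eps$, the estimates~\eqref{eq:gap} for $Y\in\{X,Z\}$ and~\eqref{eq:separation} hold with $\zeta>2(\lambda+\gamma^X)$, and with $C_\lambda^Y$, $C_\gamma^Y$, $\gamma^Y$, $C_\zeta$ and $\eps\zeta$ independent of $\eps$.
\end{theorem}

We prove this in Appendix~\ref{sec:appendix}. Since $h_\av>0$, the expansions of the eigenfunctions imply the remaining assertions of the original statement, namely $m^Y=1+\bigo(\eps)$ and $\eta_0^Y(h^Y)=\eta_0^Z(h_\av)+\bigo(\eps)$ when $\eta_0^Z=\xi_\star\eta_0^X$.

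\begin{corollary}[{cf.~\cite[Corollary~8]{B26}}]
There is $C_0>0$ such that, for small $\eps$, all $T>0$ and all initial laws with $\eta_0^Z=\xi_\star\eta_0^X$,
\begin{gather*}
\dtv(\xi_\star\eta_T^X,\eta_T^Z)\leq C_0\eps,\\
|\dtv(\eta_T^Z,\nu^Z)-\dtv(\eta_T^X,\nu^X)|\leq C_0\left(\eps+\e^{-T/(C_0\eps)}\right).
\end{gather*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:adiabatic}, $h^X$ and $h^Z$ are bounded above and away from zero, so all prefactors in Theorem~\ref{thm:main} are bounded. Moreover $\|A^X\|/\zeta=\bigo(\eps)$, $\zeta-\lambda>\zeta/2$, and $T\e^{-(\gamma^X\land\gamma^Z)T}$ is bounded. Now apply~\eqref{eq:tv} and Corollary~\ref{cor:diagnostic}.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

\begin{itemize}
\item[$\circ$] \emph{Fiber-equilibrated initial laws.} The first term of~\eqref{eq:tv} is due only to the lack of equilibrium of $\eta_0^X$ within the fibers. Since $\overline\eta\,\Pi^\perp=0$, the first numerator in~\eqref{eq:numerators} equals $(\eta_0^X-\overline\eta)(\Pi^\perp u_T)$. The constant $C$ may therefore be multiplied by $\min\{1,\dtv(\eta_0^X,\overline\eta)\}$. When $\eta_0^X=\overline\eta$, only the second term remains, and it carries the factor $\|A^X\|^2/\zeta$. This is consistent with the smaller bias found numerically for such initial laws in~\cite[Section~4.1]{B26}, an effect which the bounds of that paper do not reflect.

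\item[$\circ$] \emph{Killed diffusions.} Like the original argument, ours relies on the boundedness of $A^X$. For a diffusion, this operator generally involves derivatives, and~\eqref{eq:kernels} would have to be replaced by estimates with some smoothing. We do not address this extension, which is proposed in~\cite{B26}.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:adiabatic}}
\label{sec:appendix}

Throughout, $\eps$ is small enough. Write $B=\cL_{\rm mac}-K$ and $R=\cL_{\rm mic}$. Then $R\xi^\star=0$, $\Pi_\av^ZR=0$, and $\e^{tR}\to\Pi_\av^X$ as $t\to\infty$.

\paragraph{Two facts from linear algebra.}
\begin{itemize}
\item[(a)] For a fixed matrix $M$, the distance from a vector $v$ to $\ker M$ is $\bigo(\|Mv\|)$, because $M$ is injective on a complement of its kernel. The same holds for row vectors.

\item[(b)] Let $M_\eps\to M_0$ and $E_\eps\to E_0$, where $E_\eps$ is a projector commuting with $M_\eps$. If $\e^{tM_0}E_0\to0$ as $t\to\infty$, then $\|\e^{tM_\eps}E_\eps\|\leq C_1\e^{-t/C_1}$ for some $C_1$ independent of $\eps$ and $t\geq0$. To see this, choose $t_0>0$ with $\|\e^{t_0M_0}E_0\|<1/2$. This inequality persists for small $\eps$, and $\e^{(nt_0+r)M_\eps}E_\eps=\e^{rM_\eps}E_\eps(\e^{t_0M_\eps}E_\eps)^n$ for integers $n\geq0$ and $0\leq r<t_0$.
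\end{itemize}

\paragraph{Convergence of the QSD and of the canonical model.}
Since $\lambda=\nu^X(K\one)\leq\|K\|$, the eigenvalue equation gives
\[
\nu^XR=-\eps\,\nu^X(B+\lambda)=\bigo(\eps).
\]
The left kernel of $R$ is spanned by the $\mu_z$, which are fixed by $\Pi_\av^X$. By~(a), it follows that $\nu^X=\nu^X\Pi_\av^X+\bigo(\eps)=\nu^Z\Pi_\av^Z+\bigo(\eps)$. Using $R\xi^\star=0$, we deduce
\[
0=\nu^X(B+\lambda)\xi^\star=\nu^Z(\cL_\av+\lambda)+\bigo(\eps).
\]
Evaluating on $h_\av$ gives $(\lambda-\lambda_\av)\nu^Z(h_\av)=\bigo(\eps)$. Since $\nu^Z(h_\av)\geq\min h_\av>0$, we get $\lambda=\lambda_\av+\bigo(\eps)$, and then $\nu^Z(\cL_\av+\lambda_\av)=\bigo(\eps)$. By~\eqref{eq:gap}, the left and right kernels of $\cL_\av+\lambda_\av$ are spanned by $\nu_\av$ and $h_\av$. Fact~(a) and $\nu^Z(\one)=1$ now yield $\nu^Z=\nu_\av+\bigo(\eps)$.

We have shown that $\nu^X=\nu_\av\Pi_\av^Z+\bigo(\eps)$, and the limit is strictly positive. Conditioning on the fibers gives $\Pi^Z=\Pi_\av^Z+\bigo(\eps)$, hence $\Pi^X=\Pi_\av^X+\bigo(\eps)$ and
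\begin{gather*}
\cL^Z=\Pi^ZB\xi^\star=\cL_\av+\bigo(\eps),\\
A^X=B\Pi^X-\Pi^XB-\eps^{-1}(\Pi^X-\Pi_\av^X)R=\bigo(1).
\end{gather*}
Also, $\nu^Y(h^Y)=1$ forces $\|h^Y\|\leq1/\min\nu^Y=\bigo(1)$ for $Y\in\{X,Z\}$. Therefore $(\cL_\av+\lambda_\av)h^Z=\bigo(\eps)$, and~(a) together with $\nu^Z(h^Z)=1$ gives $h^Z=h_\av+\bigo(\eps)$.

\paragraph{Decay of the fast and surrogate semigroups.}
Apply~(b) with $M_\eps=\eps\cL^\perp\to R$ and $E_\eps=\Pi^\perp\to I-\Pi_\av^X$, at time $t/\eps$. This proves~\eqref{eq:separation}, with $C_\zeta$ and $\eps\zeta$ independent of $\eps$. Next, apply~(b) with $M_\eps=\cL^Z+\lambda$ and $E_\eps=I-h^Z\nu^Z$. This gives constants $C_\gamma^Z$ and $\gamma^Z$ independent of $\eps$.

\paragraph{A uniform spectral gap for $X$.}
Set $\gamma=\gamma^Z/2$, so that $\zeta>2(\lambda+\gamma)$ for small $\eps$. Take $v$ with $\|v\|\leq1$ and $\nu^X(v)=0$. Fix $T>0$, and put
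\[
u_t=S_t^Xv,\qquad D=\max_{0\leq t\leq T}\e^{\gamma t}\|u_t\|<\infty.
\]
We apply~\eqref{eq:D1} and then~\eqref{eq:D2} to $v$, noting that $\nu^Z(\Pi^Zv)=0$. The first two bounds in~\eqref{eq:kernels}, whose constants are already uniform, give for $t\in[0,T]$
\begin{gather*}
\e^{\gamma t}\|\Pi^\perp u_t\|\leq C_\zeta\left(1+\frac{2\|A^X\|}{\zeta}D\right)=:D',\\
\e^{\gamma t}\|\Pi^Zu_t\|\leq C_\gamma^Z\left(1+\frac{\|A^X\|}{\gamma}D'\right).
\end{gather*}
As $u_t=\xi^\star\Pi^Zu_t+\Pi^\perp u_t$, we obtain $D\leq C_2(1+\eps D)$, with $C_2$ independent of $\eps$, $T$ and $v$. Hence $D\leq2C_2$ once $\eps\leq1/(2C_2)$. Since $\nu^X$ vanishes on the range of $I-h^X\nu^X$, this shows that
\[
\forall\,t\geq0,\qquad\|S_t^X-h^X\nu^X\|\leq2C_2(1+\|h^X\|)\,\e^{-\gamma t}.
\]
We may thus take $\gamma^X=\gamma$ and $C_\gamma^X$ independent of $\eps$. The inequality $\|S_t^Y\|\leq\|h^Y\|+C_\gamma^Y$ provides uniform constants $C_\lambda^Y$.

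\paragraph{Convergence of $h^X$.}
Theorem~\ref{thm:main} now applies with uniform constants. By~\eqref{eq:quasimodes}, $h^X=\xi^\star h^Z+\bigo(\eps)=\xi^\star h_\av+\bigo(\eps)$.\qed

\end{document}
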